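\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{Truncation Can Amplify Gradient Noise:\\ Worst-Case Error Floors of Stochastic Newton-Krylov Methods on Quadratics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how far gradient subsampling can push a Newton-Krylov method from the solution when each linear solve is limited to $r$ iterations. The bounds of [T. O'Leary-Roseberry, N. Alger, and O. Ghattas, arXiv:1905.06738] leave this open for small $r$. We treat strongly convex quadratics with exact Hessians, sample gradients of bounded variance, and a condition number bound $\kappa\ge 400r^2$. The limiting root mean square error is measured relative to its worst case for exact Newton solves with unit steps.

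Let $K=1+\kappa/r^2$. With unit steps, the worst case for both CG and MINRES has order $K^{1/2}$ at every batch size, while a fixed polynomial of the same cost achieves $K^{-1/2}$. With nonsummable step lengths tending to zero, the worst case over problems and batch sizes has order $K^{1/4}$ for CG and $K^{1/2}$ for MINRES. These two orders are attained at batch size one; at arbitrary batch size we prove lower bounds of order $K^{1/6}$ and $K^{1/4}$. We also give matching bounds for unit-step CG, started at the solution, under any prescribed integrable tail. Its worst-case error is governed by the maximum of about $K$ gradient errors.
\end{abstract}

\noindent\textbf{Key words.} Stochastic optimization, inexact Newton methods, conjugate gradients, MINRES, lower bounds.

\noindent\textbf{AMS subject classifications.} 49M15, 65F10, 65K10, 90C15.

\section{Introduction}

The problem of interest is to minimize an expected risk
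\begin{equation}
F(w)=\E[F_i(w)],\qquad w\in\mathbb{R}^d,
\end{equation}
given independent samples $F_i$. A stochastic Newton-Krylov method averages $N$ sample gradients to obtain $g_k$. It then applies $r$ iterations of conjugate gradients (CG) or the minimal residual method (MINRES) to a Newton system $Hs=g_k$, and uses the result $s_k$ in the update
\begin{equation}\label{eq:iteration}
w_{k+1}=w_k-\alpha_k s_k .
\end{equation}
Limiting $r$ is a standard way to control the cost of an iteration \cite{BCNN}. For fixed $N$ and fixed step length, the iterates reach only a neighborhood of the minimizer $w^*$. If $\mu I\preceq H\preceq LI$ and the sample gradients have variance at most $v^2$, an exact Newton step on a quadratic has root mean square error at most
\begin{equation}
\Delta=\frac{v}{\mu\sqrt N}.
\end{equation}
Early termination is often viewed as regularization, so one might expect a truncated solve to do no worse.

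Bollapragada et al.\ analyze Newton-CG with sampled Hessians and exact gradients \cite{BBN}. O'Leary-Roseberry, Alger, and Ghattas add gradient sampling, step lengths, and the MINRES and GMRES solvers \cite[Section 3.2.1]{OAG}. Their estimates take the form
\begin{equation}\label{eq:source}
\E_k\|w_{k+1}-w^*\|\le c_0+c_1\|w_k-w^*\|+c_2\|w_k-w^*\|^2 .
\end{equation}
For CG on a quadratic with exact Hessian and condition number $\kappa=L/\mu$, the constants are
\[
c_0=\alpha_k\Delta,\qquad
c_1=\kappa|1-\alpha_k|+2\alpha_k\kappa^{3/2}\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^r,\qquad c_2=0 .
\]
This gives a limiting error of order $\Delta$ once $\alpha_k$ is close to one and $r$ is a large enough multiple of $\sqrt\kappa\log\kappa$. Three questions remain:
\begin{enumerate}
\item Does the same limiting error hold for small $r$?
\item Does the error vanish when $\alpha_k\to0$, as $c_0$ does?
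\item Does the choice between CG and MINRES matter?
\end{enumerate}

It is known that fitting a step to the sample on which it is used can cause bias. Loizou et al.\ bound the limiting error of stochastic Polyak steps \cite{Loizou}, and our Theorem~\ref{thm:upper}(a) is an estimate of the same type. Vaswani et al.\ show that a stochastic line search can miss the minimizer even with decreasing steps \cite[Theorem 3]{Vaswani}. Their example is one dimensional and relies on unequal sample curvatures. Related negative results for Polyak steps appear in \cite{Orabona,Orvieto}. Tatzel et al.\ document and explain biased slopes and curvatures along mini-batch CG directions \cite{Tatzel}. Eicke et al.\ show that CG iterates for ill-posed problems can depend discontinuously on the data \cite{ELP}. To our knowledge, earlier work does not determine how the limiting error of \eqref{eq:iteration} depends on $\kappa$ and $r$, or show that it can exceed $\Delta$ by an unbounded factor when the Hessian is exact.

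Here we answer the three questions for quadratics with exact Hessians. The answers are no, no, and yes, and Table~\ref{tab:summary} gives the orders. The lower bounds also apply to any larger problem class, including that of \cite{OAG}.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
Linear solver & $\alpha_k=1$ & $\alpha_k\to0$, $\sum\alpha_k=\infty$\\ \hline\hline
Exact & $1$ & $0$\\ \hline
Fixed polynomial of degree $r-1$ & at most $K^{-1/2}$ & $0$\\ \hline
$r$ iterations of CG & $\Theta(K^{1/2})$ & $\Theta(K^{1/4})$\\ \hline
$r$ iterations of MINRES & $\Theta(K^{1/2})$ & $\Theta(K^{1/2})$\\ \hline
\end{tabular}
\caption{Worst-case limiting root mean square error in units of $\Delta$, for $\kappa\ge400r^2$ and $K=1+\kappa/r^2$. The first two rows are elementary. The lower bounds for $\alpha_k=1$ hold for every $N$; those shown for $\alpha_k\to0$ are attained at $N=1$.}
\label{tab:summary}
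\end{table}

The cause is that a Krylov step is nonlinear in $g_k$. The solver is almost exact when $g_k$ is close to an eigenvector, so one outlier can move the iterate by a full Newton step. Undoing that move can take about $K$ iterations. A fixed polynomial averages the gradient errors over such a window, whereas CG can retain the largest one. Theorem~\ref{thm:max} makes this precise.

\section{Background}

Notation: $\|\cdot\|$ is the Euclidean norm, $t_+=\max\{t,0\}$, and $e_k=w_k-w^*$. Expectation and probability conditioned on the past at iteration $k$ are written $\E_k$ and $\Prob_k$. The point $w_0$ is deterministic. We fix $0<\mu<L$, $v>0$, and integers $r,N\ge1$, and set
\[
\kappa=L/\mu,\qquad K=1+\kappa/r^2 .
\]

Both solvers start from zero and run in exact arithmetic, stopping before iteration $r$ only if the system is solved. GMRES coincides with MINRES here. Put $m=1$ for CG and $m=2$ for MINRES, and let
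\[
\langle x,x'\rangle_*=x^T(H/\mu)^m x',\qquad\text{so that }\|x\|\le\|x\|_* .
\]
By the optimality properties of the two solvers, $s_k$ is the orthogonal projection in this inner product of $H^{-1}g_k$ onto
\[
\mathcal K_r=\operatorname{span}\{g_k,Hg_k,\dots,H^{r-1}g_k\}.
\]

The following assumptions isolate the effect of gradient sampling.
\begin{itemize}
\item[B1] (Exact Hessians) $F_i(w)=\frac12w^THw+b_i^Tw$, with a fixed symmetric matrix $\mu I\preceq H\preceq LI$.
\item[B2] (Bounded variance) The $b_i$ are independent and identically distributed with $\operatorname{tr}\operatorname{Cov}(b_i)\le v^2$, and each iteration uses $N$ new samples.
\item[B3] (Step lengths) The $\alpha_k\in(0,1]$ are deterministic and $\sum_k\alpha_k=\infty$.
\end{itemize}
Thus $g_k=He_k+\xi_k$, where $\E_k\xi_k=0$ and $\E_k\|\xi_k\|^2\le\mu^2\Delta^2$. In the notation of \cite{OAG}, our $F_i$ includes the Tikhonov term, $\mu=\gamma-\epsilon_H$, and the Hessian variance and Lipschitz constant are zero.

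\begin{definition}[Error floor]
The error floor of the iteration \eqref{eq:iteration} is
\[
\Phi=\frac1\Delta\limsup_{k\to\infty}\big(\E\|e_k\|^2\big)^{1/2}.
\]
\end{definition}

\section{Error Floors of Inexact Newton-Krylov Methods}

\subsection{Upper bounds}

We begin with estimates that hold for every $r$.

\begin{theorem}[Upper bounds for CG and MINRES]\label{thm:upper}
Assume B1--B3.
\begin{itemize}
\item[(a)] For either solver,
\[
\E_k\|e_{k+1}\|_*^2\le\Big(1-\frac{\alpha_k}{2K}\Big)\|e_k\|_*^2+2\alpha_k\Delta^2,
\]
and hence $\Phi\le2K^{1/2}$.
\item[(b)] For CG, if $\alpha_k\le1/(2\sqrt K)$ for all $k$, then
\[
\E\|e_k\|^2\le2\sqrt K\exp\Big(-\frac1{\sqrt K}\sum_{i<k}\alpha_i\Big)\|e_0\|_*^2+4\sqrt K\,\Delta^2 .
\]
If this step length bound holds for all large $k$, then $\Phi\le2K^{1/4}$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. For $\alpha_k=1/(2\sqrt K)$, the transient in (b) decays like $\exp(-k/(2K))$, which is the rate that (a) gives for unit steps. Damping CG in this way lowers the guaranteed floor and costs only a prefactor in the transient.

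\subsection{Fixed step lengths}

\begin{theorem}[Lower bound for fixed step lengths]\label{thm:fixed}
Let $N\ge1$, $\alpha_k=\alpha\in(0,1]$, and $\alpha\kappa\ge256r^2$. Put $n=\lceil\kappa/(48r^2)\rceil$. For either solver, each of the following holds for some problem of dimension $r+1$ satisfying B1 and B2.
\begin{itemize}
\item[(a)] If $w_0=w^*$, then $\|e_n\|\ge\alpha K^{1/2}\Delta/42$ with probability at least $1/3$.
\item[(b)] For every $w_0$, $\Phi\ge\alpha K^{1/2}/100$.
\end{itemize}
\end{theorem}

\begin{corollary}[Limits of the one-step estimate]\label{cor:form}
Under the hypotheses of Theorem~\ref{thm:fixed}, suppose that \eqref{eq:source} holds with $c_2=0$ for all problems satisfying B1 and B2 and all $w_k$. Then $c_0\ge\alpha\Delta/2$ and $c_1\ge1-25/K$.
\end{corollary}

Both are proved in Appendix~\ref{app:fixed}. For unit steps, part (b) matches Theorem~\ref{thm:upper}(a), and part (a) shows that errors of this size can occur with constant probability.

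The corollary shows that the CG constant $c_0$ of \cite{OAG} is optimal within a factor of two. It also limits every improvement of the other constants. For unit steps, the radius $c_0/(1-c_1)$ obtained from such an estimate is at least $K\Delta/50$, although the true worst case has order $K^{1/2}\Delta$.

\subsection{Vanishing step lengths}

\begin{theorem}[Lower bound for vanishing step lengths]\label{thm:vanishing}
Let $\kappa\ge400r^2$ and $N\ge1$, and define
\[
D=\begin{cases}K^{m/4}/70,&N=1,\\ K^{(m+1)/12}/300,&N\ge2.\end{cases}
\]
For either solver there is a problem of dimension $3r+1$ satisfying B1 and B2 with the following property. For every $w_0$ and all step lengths satisfying B3 with $\alpha_k\to0$, the first coordinate $e_k^{(1)}$ of the error satisfies
\begin{equation}\label{eq:bias}
\E\big[(D\Delta-e_k^{(1)})_+^2\big]\longrightarrow0 .
\end{equation}
In particular, $\Phi\ge D$.
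\end{theorem}

The proof is in Appendix~\ref{app:vanishing}. For $N=1$ the exponents are $1/4$ for CG and $1/2$ for MINRES, and both match Theorem~\ref{thm:upper}. The two solvers share the Chebyshev convergence bound, each in its own norm, but their worst-case floors differ by a power of $K$. The displacement in \eqref{eq:bias} has a fixed sign, and by convexity the running averages of the iterates also satisfy \eqref{eq:bias}.

\subsection{Dependence on the tail of the gradient error}

The examples above depend on $N$ and contain rare, large gradient errors. For CG this is necessary, and the effect of the tail can be determined up to constants.

Let $Z\ge0$ be integrable, let $Z_1,Z_2,\dots$ be independent copies, and put
\[
\mathcal M=\E\max_{1\le i\le\lceil K\rceil}Z_i .
\]
In place of B2, suppose that $g_k=He_k+\xi_k$ with
\begin{equation}\label{eq:tail}
\Prob_k(\|\xi_k\|>t)\le\Prob(Z>t)\qquad\text{for all }t\ge0 .
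\end{equation}

\begin{theorem}[The largest recent error determines the worst case]\label{thm:max}
\leavevmode
\begin{itemize}
\item[(a)] Under B1, B3, and \eqref{eq:tail}, the CG iterates satisfy
\[
\E\|e_k\|\le\exp\Big(-\frac1{4K}\sum_{i<k}\alpha_i\Big)\|e_0\|_*+\frac{32\mathcal M}{\mu}.
\]
\item[(b)] Let $\kappa\ge256r^2$, $\alpha_k=1$, and $w_0=w^*$. For either solver there are a matrix $H$ as in B1 and independent, identically distributed, symmetric errors satisfying \eqref{eq:tail} such that
\[
\E\|e_n\|\ge\frac{\mathcal M}{900\mu},\qquad n=\lceil\kappa/(48r^2)\rceil .
\]
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:max}. Thus CG amplifies uniformly bounded errors by at most a constant, even if they are biased. Under a Gaussian tail bound, the worst-case amplification with unit steps has order $\sqrt{\log K}$.

\subsection{Comparing costs: Krylov vs.\ fixed polynomial}

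Lemma~\ref{lem:poly} gives a scaled Chebyshev polynomial $R$ for which $s_k=R(H)H^{-1}g_k$ costs $r-1$ Hessian-vector products. It requires knowledge of $\mu$ and $L$, and it satisfies $K^{-1}I\preceq R(H)\preceq I$ and $\|R(H)H^{-1}\|\le1/(K\mu)$. Since this step is linear in $g_k$, B1--B3 give
\[
\E_k\|e_{k+1}\|^2\le\Big(1-\frac{\alpha_k}K\Big)\|e_k\|^2+\frac{\alpha_k^2\Delta^2}{K^2},
\qquad\text{so}\qquad
\Phi^2\le\frac{\limsup_k\alpha_k}{K}.
\]

Suppose a limiting error $\varepsilon$ is to be guaranteed with unit steps, and $\kappa\ge256r^2$. For the fixed polynomial, $N\ge K^{-1}(v/\mu\varepsilon)^2$ is sufficient. For CG or MINRES, $N\ge10^{-4}K(v/\mu\varepsilon)^2$ is necessary by Theorem~\ref{thm:fixed}. For small $\varepsilon$, the required batch sizes therefore differ by a factor of order at least $\kappa^2/r^4$.

\begin{remark}
The loss comes from the cap on $r$. If the solve continues until $\|Hs_k-g_k\|\le\eta\|g_k\|$ for a fixed $\eta<1$, a unit step gives $\|He_{k+1}\|\le\eta\|He_k\|+(1+\eta)\|\xi_k\|$. In that case $\Phi\le(1+\eta)/(1-\eta)$.
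\end{remark}

\section{Conclusion}

Under a variance bound alone, the limiting error of order $\Delta$ that \cite{OAG} gives for accurate solves does not extend to $r\ll\sqrt\kappa$, even for quadratics with exact Hessians. On this class we found the worst-case order for unit steps and for vanishing steps, and the second case separates CG from MINRES.

Two gaps remain. For vanishing steps at a prescribed large batch size, our lower and upper exponents differ. We also have not determined the dependence on a constant step length between the two regimes. The results concern worst cases and do not show how often the effect occurs in neural network training.

\begin{thebibliography}{99}
\bibitem{Akaike} H. Akaike, \emph{On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method}, Ann. Inst. Statist. Math., 11 (1959).
\bibitem{Anderson} T. W. Anderson, \emph{The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities}, Proc. Amer. Math. Soc., 6 (1955).
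\bibitem{BBN} R. Bollapragada, R. H. Byrd, and J. Nocedal, \emph{Exact and inexact subsampled Newton methods for optimization}, IMA J. Numer. Anal., 39 (2019).
\bibitem{BCNN} R. H. Byrd, G. M. Chin, W. Neveitt, and J. Nocedal, \emph{On the use of stochastic Hessian information in optimization methods for machine learning}, SIAM J. Optim., 21 (2011).
\bibitem{ELP} B. Eicke, A. K. Louis, and R. Plato, \emph{The instability of some gradient methods for ill-posed problems}, Numer. Math., 58 (1990).
\bibitem{Forsythe} G. E. Forsythe, \emph{On the asymptotic directions of the $s$-dimensional optimum gradient method}, Numer. Math., 11 (1968).
\bibitem{Greenbaum} A. Greenbaum, \emph{Comparison of splittings used with the conjugate gradient algorithm}, Numer. Math., 33 (1979).
\bibitem{Hanke} M. Hanke, \emph{Conjugate Gradient Type Methods for Ill-Posed Problems}, Longman, 1995.
\bibitem{Loizou} N. Loizou, S. Vaswani, I. Laradji, and S. Lacoste-Julien, \emph{Stochastic Polyak step-size for SGD: An adaptive learning rate for fast convergence}, AISTATS, 2021.
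\bibitem{OAG} T. O'Leary-Roseberry, N. Alger, and O. Ghattas, \emph{Inexact Newton methods for stochastic nonconvex optimization with applications to neural network training}, arXiv:1905.06738, 2019.
\bibitem{Orabona} F. Orabona and R. D'Orazio, \emph{New perspectives on the Polyak stepsize: Surrogate functions and negative results}, arXiv:2505.20219, 2025.
\bibitem{Orvieto} A. Orvieto, S. Lacoste-Julien, and N. Loizou, \emph{Dynamics of SGD with stochastic Polyak stepsizes: Truly adaptive variants and convergence to exact solution}, NeurIPS, 2022.
\bibitem{Tatzel} L. Tatzel, B. Mucs\'anyi, O. Hackel, and P. Hennig, \emph{Debiasing mini-batch quadratics for applications in deep learning}, ICLR, 2025.
\bibitem{Vaswani} S. Vaswani, B. Dubois-Taine, and R. Babanezhad, \emph{Towards noise-adaptive, problem-adaptive (accelerated) stochastic gradient descent}, ICML, 2022.
\end{thebibliography}

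\appendix

\section{Error Floor Estimates}

When studying one iteration we drop the index $k$ and mark the next iterate by a superscript $+$. Write
\[
x=H^{-1}g=e+y,\qquad y=H^{-1}\xi,\qquad\text{so that }\|y\|_*\le\|\xi\|/\mu .
\]
Since $\langle x,s\rangle_*=\|s\|_*^2$,
\begin{equation}\label{eq:identity}
\|e-s\|_*^2=\|e\|_*^2-\|s\|_*^2+2\langle s,y\rangle_* .
\end{equation}
We repeatedly use the following elementary fact. If nonnegative sequences satisfy $a_{k+1}\le(1-c\alpha_k)a_k+\alpha_kf_k$, with $c>0$, $\sum\alpha_k=\infty$, and $c\alpha_k\le1$ eventually, then $\limsup a_k\le c^{-1}\limsup f_k$.

\begin{lemma}\label{lem:poly}
There is a polynomial $R$ of degree $r$ with $R(0)=0$ and
\[
\frac1K\le R(\lambda)\le\min\Big\{1,\frac\lambda{K\mu}\Big\}\qquad\text{for }\mu\le\lambda\le L .
\]
\end{lemma}

\begin{proof}
With $T_r$ the Chebyshev polynomial, put
\[
f(\lambda)=T_r\Big(\frac{L+\mu-2\lambda}{L-\mu}\Big),\qquad R(\lambda)=\frac{f(0)-f(\lambda)}{K(f(0)-1)} .
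\]
Convexity of $T_r$ on $[1,\infty)$ and $T_r'(1)=r^2$ give $f(0)\ge1+2r^2/\kappa$. Since $|f|\le1$ on $[\mu,L]$, we get $1/K\le R\le1$ there.

The polynomial $R$ is concave on $[0,\mu]$ and $R(\mu)=1/K$, so $R'(\mu)\le1/(K\mu)$. Also $R'\le R'(\mu)$ on $[\mu,L]$, because $|T_r'|\le T_r'(1)$ on $[-1,1]$. Hence $R(\lambda)\le\lambda/(K\mu)$ on $[\mu,L]$.
\end{proof}

The next lemma says that a CG step can be long only if it makes substantial progress. The proof divides out the smallest root of the residual polynomial, a device due to Nemirovskii; see \cite{Hanke}.

\begin{lemma}\label{lem:progress}
Let $\tau=\|s\|_*^2/\|x\|_*^2$, with $\tau=1$ if $x=0$. For either solver, $1/K\le\tau\le1$. For CG, $\|s\|\le\tau\|x\|_*$.
\end{lemma}

\begin{proof}
Since $R(H)x\in\mathcal K_r$, we have $\|x-s\|_*\le(1-1/K)\|x\|_*$. The first claim follows from $\|x-s\|_*^2=(1-\tau)\|x\|_*^2$.

The second claim is clear if $s=x$. Otherwise the measure defined by $\int f\,d\Omega=g^Tf(H)g$ has at least $r+1$ atoms. Write $s=\phi(H)g$ with $\deg\phi<r$. The polynomial $q=1-\lambda\phi$ is orthogonal in $L^2(\Omega)$ to all polynomials of degree below $r$. Its roots are therefore the $r$ Gauss nodes of $\Omega$, which lie in $(\mu,L)$. Let $\vartheta$ be the smallest.

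Gauss quadrature is exact through degree $2r-1$ and has positive weights, so
\[
\mu\|s\|_*^2=\int\lambda\phi^2\,d\Omega\ge\vartheta\int\phi^2\,d\Omega=\vartheta\|s\|^2 .
\]
Factor $q=(1-\lambda/\vartheta)\tilde q$. Then $\int q\tilde q\,d\Omega=0$, and $0\le\tilde q\le1$ on $[0,\vartheta]$. Thus
\[
\mu\|x-s\|_*^2=\int q^2\,\frac{d\Omega}\lambda
=\int\Big(1-\frac\lambda\vartheta\Big)\tilde q^{\,2}\,\frac{d\Omega}\lambda
\le\Big(1-\frac\mu\vartheta\Big)\mu\|x\|_*^2 .
\]
It follows that $\mu/\vartheta\le\tau$, and so $\|s\|^2\le\tau\|s\|_*^2=\tau^2\|x\|_*^2$.
\end{proof}

The lower bound constructions use one spectrum. Let $\epsilon=4r^2/\kappa\le1/64$, and put $\nu_1=1$ and $\nu_j=2(j-1)$ for $j\ge2$. Define
\begin{equation}\label{eq:spectrum}
\lambda_0=\mu,\qquad\lambda_j=\mu(1+\nu_j^2/\epsilon)\quad(1\le j\le r).
\end{equation}
These numbers lie in $[\mu,L]$ because $\epsilon+\nu_r^2\le4r^2$. Let
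\[
\ell_j=\prod_{0\le i\le r,\ i\ne j}\frac{\lambda_i}{\lambda_i-\lambda_j}
\]
be the values at zero of their Lagrange basis polynomials. Then $\sum_j\ell_j=1$, and $\ell_j$ has sign $(-1)^j$.

\begin{lemma}\label{lem:nodes}
With $\delta=\sum_{j\ge1}|\ell_j|$,
\[
\sum_{j\ge1}\lambda_j|\ell_j|\le3\mu,\qquad\delta\le3\epsilon,\qquad1\le\ell_0\le1+\delta,\qquad|\ell_1|\ge\epsilon .
\]
\end{lemma}

\begin{proof}
We have $\ell_0=\prod_{j=1}^r(1+\epsilon/\nu_j^2)$ and $\sum_j\nu_j^{-2}<3/2$, so $1+\epsilon\le\ell_0\le1.03$. For $j\ge1$,
\[
\lambda_j|\ell_j|=\frac{\mu\ell_0}{P_j},\qquad P_j=\prod_{1\le i\le r,\ i\ne j}\Big|1-\frac{\nu_j^2}{\nu_i^2}\Big| .
\]
Extending the product to all $i\ge1$ with $i\neq j$ decreases it. Euler's formula $\prod_{i\ge1}(1-t^2/i^2)=\sin(\pi t)/(\pi t)$ then gives
\[
P_1\ge\frac2\pi,\qquad P_{i+1}\ge\frac{4i^2-1}2\quad(i\ge1).
\]
Since $\sum_{i\ge1}2/(4i^2-1)=1$, we obtain $\sum_{j\ge1}\lambda_j|\ell_j|\le\mu\ell_0(1+\pi/2)\le3\mu$.

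The second claim follows from $\lambda_j\ge\mu/\epsilon$, and the third from $\sum_j\ell_j=1$. Finally, $P_1\le1$ gives $|\ell_1|\ge\mu(1+\epsilon)/\lambda_1=\epsilon$.
\end{proof}

For $H$ with the distinct eigenvalues \eqref{eq:spectrum}, use the coordinates
\[
u=(H/\mu)^{m/2}e,\qquad\zeta=(H/\mu)^{m/2}y,\qquad z=u+\zeta .
\]
Subscripts on these vectors denote components in the eigenspaces of $H$. In particular, $u_0$ is the component of $e$ for the eigenvalue $\mu$, and
\begin{equation}\label{eq:noisecost}
\|\xi\|^2=\mu^2\sum_j(\lambda_j/\mu)^{2-m}\|\zeta_j\|^2 .
\end{equation}
Both solvers take the form $u^+=u-\alpha\Pi(z)$, where $\Pi(z)=z-\rho$ and $\rho=q(H)z$ has the least norm among polynomials of degree at most $r$ with $q(0)=1$. Note that $\|\Pi(z)\|\le\|z\|$ and $\Pi(cz)=c\Pi(z)$ for real $c$. The following description of a step on $r+1$ eigenvalues is classical; compare \cite{Forsythe,Greenbaum}.

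\begin{lemma}\label{lem:explicit}
If some $z_j=0$, then $\rho=0$, and we set all $q_j=0$. Otherwise $\rho_j=q_jz_j$, where
\begin{equation}\label{eq:q}
q_j=\frac{\ell_j/\|z_j\|^2}{\sum_i\ell_i^2/\|z_i\|^2}.
\end{equation}
The numbers \eqref{eq:q} are characterized by two conditions: $\sum_j\ell_jq_j=1$, and $q_j\|z_j\|^2/\ell_j$ does not depend on $j$. In all cases $\|\rho\|\le\|z_1\|/|\ell_1|$.
\end{lemma}

\begin{proof}
In terms of the values $q(\lambda_j)$, the constraint $q(0)=1$ reads $\sum_j\ell_jq(\lambda_j)=1$, and the objective is $\sum_jq(\lambda_j)^2\|z_j\|^2$. The minimum is zero if some $z_j=0$. Otherwise Lagrange multipliers give \eqref{eq:q} and $\|\rho\|^{-2}=\sum_i\ell_i^2/\|z_i\|^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

(a) By \eqref{eq:identity} and Lemma~\ref{lem:progress},
\[
\|e-s\|_*^2\le\|e\|_*^2-\tfrac12\|s\|_*^2+2\|y\|_*^2\le\|e\|_*^2-\frac{\|x\|_*^2}{2K}+2\|y\|_*^2 .
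\]
We have $\E_k\|x\|_*^2\ge\|e\|_*^2$ and $\E_k\|y\|_*^2\le\Delta^2$. Since $e^+=(1-\alpha)e+\alpha(e-s)$, convexity gives the recursion. It implies
\begin{equation}\label{eq:bounded}
\limsup_k\E\|e_k\|_*^2\le4K\Delta^2 .
\end{equation}

(b) Write $R=R(H)$, $\chi=K^{-1/2}$, and $W(e)=\langle(R+\chi I)e,e\rangle_*$. Both $Rx$ and $s$ lie in $\mathcal K_r$, which is orthogonal to $x-s$. Therefore
\[
\langle(R+\chi I)x,s\rangle_*=\langle Rx,x\rangle_*+\chi\|s\|_*^2 .
\]
Also $\alpha^2W(s)\le2\alpha^2\|s\|_*^2\le\alpha\chi\|s\|_*^2$. Substituting $e=x-y$ in the cross term of $W(e-\alpha s)$ gives
\begin{align*}
W(e^+)&\le W(e)-2\alpha\langle Rx,x\rangle_*-\alpha\chi\|s\|_*^2+2\alpha\langle(R+\chi I)y,s\rangle_*\\
&\le W(e)-2\alpha\langle Rx,x\rangle_*+\frac\alpha\chi\|(R+\chi I)y\|_*^2 .
\end{align*}
The next estimate is the only one that needs $m=1$:
\[
\|Ry\|_*^2\le\max_{\mu\le\lambda\le L}\frac{\mu R(\lambda)^2}\lambda\cdot\frac{\|\xi\|^2}{\mu^2}\le\frac{\chi^2\|\xi\|^2}{\mu^2}.
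\]
Hence $\|(R+\chi I)y\|_*\le2\chi\|\xi\|/\mu$.

Since $R\succeq\chi^2I$ and $\chi\le1$, we have $2R\succeq\chi(R+\chi I)$. Thus $2\E_k\langle Rx,x\rangle_*\ge2\langle Re,e\rangle_*\ge\chi W(e)$, and
\[
\E_kW(e^+)\le(1-\alpha\chi)W(e)+4\alpha\chi\Delta^2 .
\]
Iterate this from an index after which the step length bound holds, and use $\chi\|e\|^2\le W(e)\le2\|e\|_*^2$. \qed

\subsection{Proofs of Theorem \ref{thm:fixed} and Corollary \ref{cor:form}}\label{app:fixed}

Let $H=\operatorname{diag}(\lambda_0,\dots,\lambda_r)$. The hypothesis is $\alpha\ge64\epsilon$, and $n=\lceil1/(12\epsilon)\rceil$. Slowly converging orbits of steepest descent and restarted CG go back to Akaike \cite{Akaike} and Forsythe \cite{Forsythe}. We need to reach such an orbit from the solution with a single gradient error, and with a step comparable in length to a Newton step.

\begin{lemma}\label{lem:kick}
There is a unit vector $\hat\xi$ with the following property. Start at $e=0$, take one iteration with $\xi=\theta\hat\xi$, where $\theta\ne0$, and then take $n-1$ iterations with $\xi=0$. Each of the $n$ resulting iterates has $\|e\|\ge\alpha|\theta|/(6\mu)$.

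Moreover, there is $\eta>0$, independent of $\theta$, such that the bound $\alpha|\theta|/(7\mu)$ holds for every start with $\|e\|_*\le\eta|\theta|/\mu$.
\end{lemma}

\begin{proof}
\emph{Step 1: a slow orbit.} Put
\[
\beta=\frac1{\ell_0+\delta}\in[1-6\epsilon,1],\qquad q_j^*=1-\frac{1-(-1)^j\beta}\alpha .
\]
Then $q_j^*\in[1/2,1]$ for even $j$, and $q_j^*\in[-2/\alpha,-1/2]$ for odd $j$. Since $\beta\sum_j|\ell_j|=1$, we have $\sum_j\ell_jq_j^*=1$. Define $t_j=(\ell_j/q_j^*)^{1/2}$, so that $t_0\ge1$ and $t_j^2\le2|\ell_j|$.

If $(|u_j|)_j$ is a positive multiple of $t$ and $\zeta=0$, Lemma~\ref{lem:explicit} gives $q_j=q_j^*$. Hence
\begin{equation}\label{eq:slow}
u_j^+=(-1)^j\beta u_j ,
\end{equation}
and $(|u_j^+|)_j$ is again a positive multiple of $t$.

\emph{Step 2: solving $\Pi(z)=t$.} For $0\le c\le\alpha/8$ we have $4c|q_j^*|\le1$. Define
\[
\omega_0=\frac{1+\sqrt{1+4cq_0^*}}2\in\Big[1,\frac98\Big],\qquad
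\omega_j=\frac{1-\sqrt{1+4cq_j^*}}2\in\Big[-\frac18,\frac12\Big]\quad(j\ge1).
\]
For all $j$,
\begin{equation}\label{eq:omega}
t_j^2\,\omega_j(\omega_j-1)=c\,\ell_j .
\end{equation}
The continuous function $f(c)=\sum_jt_j^2(\omega_j-1)$ is negative at $c=0$. At $c=\alpha/8$,
\[
f(c)\ge\frac{c\,\ell_0}{\omega_0}-\frac98\cdot2\delta\ge\frac\alpha9-\frac{27}4\epsilon>0 .
\]
Fix $c>0$ with $f(c)=0$. By \eqref{eq:omega}, no $\omega_j$ vanishes. Put $z_j=\omega_jt_j$ and $q_j=1-1/\omega_j$. Then \eqref{eq:omega} gives
\[
q_jz_j^2=c\,\ell_j,\qquad\sum_j\ell_jq_j=1-\frac{f(c)}c=1 .
\]
By Lemma~\ref{lem:explicit}, $\Pi(z)_j=(1-q_j)z_j=t_j$.

\emph{Step 3: the size of the gradient error.} Let $\xi^\circ$ be the error for which $\zeta=z$. By \eqref{eq:noisecost} and Lemma~\ref{lem:nodes},
\[
\frac{\|\xi^\circ\|^2}{\mu^2}\le\frac{81}{64}\cdot2\ell_0+\frac12\sum_{j\ge1}\frac{\lambda_j}\mu|\ell_j|\le9 .
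\]
Let $\hat\xi=\xi^\circ/\|\xi^\circ\|$. The error $\theta\hat\xi$ takes $u=0$ to $u=-\alpha\theta t/\|\xi^\circ\|$, where $|u_0|\ge\alpha|\theta|/(3\mu)$. Now apply \eqref{eq:slow} and $\beta^{n-1}\ge1-6\epsilon(n-1)\ge1/2$.

Every component of $z$ is nonzero during these $n$ iterations. By \eqref{eq:q}, the iterates therefore depend continuously on the starting point near zero. Homogeneity gives the last assertion.
\end{proof}

To prove the theorem, let $0<p\le1$. Let $b_i$ equal each of $\pm v\sqrt{N/p}\,\hat\xi$ with probability $p/(2N)$, and zero otherwise. Then B2 holds and $w^*=0$. Call a nonzero sample an outlier. A batch with exactly one outlier has $\xi=\theta\hat\xi$ with $|\theta|/\mu=\Delta/\sqrt p$. Note also that $49n\ge K$.

(a) Take $p=1/n$. The first $n$ batches contain exactly one outlier with probability $(1-1/(nN))^{nN-1}\ge1/3$. On that event, Lemma~\ref{lem:kick} gives
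\[
\|e_n\|\ge\alpha\sqrt n\,\Delta/6\ge\alpha\sqrt K\,\Delta/42 .
\]

(b) Take $p=\min\{\eta^2/(10K),1/(2n)\}$. By \eqref{eq:bounded} and Markov's inequality, for all large $i$,
\[
\Prob\big(\|e_i\|_*>\eta\Delta/\sqrt p\big)\le5Kp/\eta^2\le1/2 .
\]
For $k-n\le i<k$, consider the event that $\|e_i\|_*\le\eta\Delta/\sqrt p$, batch $i$ has exactly one outlier, and batches $i+1,\dots,k-1$ have none. These $n$ events are disjoint. For large $k$, each has probability at least $\frac12p(1-p/N)^{nN}\ge p/4$. Lemma~\ref{lem:kick} gives
\[
\E\|e_k\|^2\ge\frac{np}4\cdot\frac{\alpha^2\Delta^2}{49p}\ge\frac{\alpha^2K\Delta^2}{98^2}.
\]

For the corollary, first take $d=1$, $H=\mu$, Gaussian samples of variance $v^2$, and $e=0$. The solve is exact, so $c_0\ge\sqrt{2/\pi}\,\alpha\Delta$. Next take $b_i=0$ and points arbitrarily far out on the orbit \eqref{eq:slow}. This gives $c_1\ge\beta\ge1-24r^2/\kappa\ge1-25/K$. \qed

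\subsection{Proof of Theorem \ref{thm:vanishing}}\label{app:vanishing}

Here $\epsilon\le1/100$. Let $H$ be diagonal, with first entry $\lambda_0$ and with each $\lambda_j$, $j\ge1$, repeated three times. By homogeneity we may assume $\Delta^2=10$. In the example, noise in the upper eigenspaces keeps ordinary steps short, while rare batches produce long steps away from $w^*$.

\emph{Step 1: the noise.} Let $G_1,\dots,G_r$ be independent standard Gaussian vectors in $\mathbb R^3$. Independently, let $Y/A$ be binomial with parameters $N$ and $p/N$, where $p=A^{-2}$. Define
\[
\zeta_0=pA-Y,\qquad\zeta_j=Jh|\ell_j|^{1/2}G_j\quad(j\ge1),
\]
where $J=1$ if $Y=0$, and $J=\bar J$ if $Y>0$. With $\Gamma=\epsilon^{-(m+1)/12}\ge2$, choose the parameters, together with a level $B$, as follows:
\[
\begin{array}{lllll}
N=1:&\bar J=0,&A=\epsilon^{-m/4},&h^2=\epsilon^{1-m},&B=A/5,\\[2pt]
N\ge2:&\bar J=1,&A=4\Gamma^3,&h^2=\epsilon\Gamma^6,&B=\Gamma/32 .
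\end{array}
\]
In both cases $\zeta$ is an average of $N$ independent, identically distributed, centered vectors. For $N\ge2$ this holds because $J=1$, and the binomial and Gaussian parts each split into $N$ summands.

Since $h^2\le\epsilon^{1-m}$, equation \eqref{eq:noisecost} and Lemma~\ref{lem:nodes} give
\[
\E\|\xi\|^2/\mu^2\le pA^2+9h^2\epsilon^{m-1}\le10=\Delta^2 .
\]
Thus B2 holds.

We will use the inequality
\begin{equation}\label{eq:balance}
3\epsilon B(1+B^2/h^2)+pB+p\bar Jh\sqrt{3/\epsilon}\le pA .
\end{equation}
For $N=1$ we have $\epsilon\le p$, and the left side is $3B(\epsilon+p/25)+pB\le5pB=pA$. For $N\ge2$ the last term on the left is $\sqrt3\,p\Gamma^3\le pA/2$. Since $\epsilon\le\Gamma^{-4}$, the other terms total at most
\[
\Big(\frac3{32}+\frac3{32^3}+\frac1{512}\Big)\Gamma^{-3}\le\frac{\Gamma^{-3}}8=\frac{pA}2 .
\]

We also have $B-pA\ge A/10$ for $N=1$, and $B-pA\ge\Gamma/64$ for $N\ge2$. Together with $1/\epsilon\ge K/4.01$, these give
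\begin{equation}\label{eq:level}
B-pA\ge D\Delta .
\end{equation}

\emph{Step 2: the component $u_1$ tends to zero.} By Theorem~\ref{thm:upper}(a), $\E\|z\|^2$ is bounded by a constant $C$ over all iterations. By Lemma~\ref{lem:explicit}, $q_1\le0$, and $q_1$ depends only on the norms $\|z_j\|$.

Condition on the past, on $Y$, and on all $G_j$ with $j\ne1$. If $J=0$, then $\langle u_1,\rho_1\rangle=q_1\|u_1\|^2\le0$. If $J=1$, then $z_1$ is an isotropic Gaussian vector centered at $u_1$. Whenever $\langle u_1,z_1\rangle\ge0$, its density at $z_1$ is at least its density at $-z_1$. Pairing these two points shows that $q_1\langle u_1,z_1\rangle$ has nonpositive mean.

Consequently $\E_k\langle u_1,\Pi(z)_1\rangle\ge\|u_1\|^2$, and
\[
\E\|u_1^+\|^2\le(1-2\alpha)\E\|u_1\|^2+C\alpha^2 .
\]
It follows that $\E\|u_1\|^2\to0$ along the iteration.

\emph{Step 3: the drift of $u_0$.} Put $a=u_0+pA$, so that $z_0=a-Y$. Let $p'=\Prob(Y>0)\in(0,p]$, and suppose $a\le B$.

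On $\{Y=0\}$, if $a\ne0$, then \eqref{eq:q} gives, almost surely,
\[
q_0=\frac{\ell_0}{\ell_0^2+a^2\Sigma},\qquad\Sigma=\sum_{j\ge1}\frac{\ell_j^2}{\|z_j\|^2}.
\]
Hence $0\le1-q_0\le\delta+a^2\Sigma$. Translating a centered Gaussian vector cannot increase the probability of a centered ball \cite{Anderson}, and $\E\|G_j\|^{-2}=1$ in three dimensions. Therefore $\E_k[\Sigma\mid Y=0]\le\delta/h^2$. Since $\Pi(z)_0=(1-q_0)a$ is nonpositive for $a\le0$, we obtain
\[
\E_k[\Pi(z)_0\,;\,Y=0]\le3\epsilon B(1+B^2/h^2).
\]

On $\{Y>0\}$, Lemma~\ref{lem:explicit} gives $\Pi(z)_0\le a-Y+\|z_1\|/|\ell_1|$. Using $|\ell_1|\ge\epsilon$, $\E Y=pA$, and $\E\|G_1\|\le\sqrt3$,
\[
\E_k[\Pi(z)_0\,;\,Y>0]\le p'a-pA+\frac{\|u_1\|}\epsilon+p\bar Jh\sqrt{3/\epsilon}.
\]
Adding the two bounds and applying \eqref{eq:balance} yields
\begin{equation}\label{eq:drift}
\E_k\Pi(z)_0\le-p'(B-a)+\|u_1\|/\epsilon\qquad\text{whenever }a\le B .
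\end{equation}

\emph{Step 4: conclusion.} Let $V=(B-a)_+^2$. As a function of $a$, it has a $2$-Lipschitz derivative, so
\[
V^+\le V+2\alpha(B-a)_+\Pi(z)_0+\alpha^2\|z\|^2 .
\]
By \eqref{eq:drift} and the inequality $2\sqrt V\|u_1\|/\epsilon\le p'V+\|u_1\|^2/(p'\epsilon^2)$,
\[
\E V^+\le(1-\alpha p')\E V+\alpha\Big(\frac{\E\|u_1\|^2}{p'\epsilon^2}+C\alpha\Big).
\]
The expression in the last parentheses tends to zero by Step 2, so $\E V\to0$. Since $u_0$ is the first coordinate of $e$, \eqref{eq:level} gives \eqref{eq:bias}. \qed

\subsection{Proof of Theorem \ref{thm:max}}\label{app:max}

(a) Put $a=\|e\|_*$ and $\psi=\|\xi\|/\mu$. For CG, Lemma~\ref{lem:progress} gives
\[
\langle s,y\rangle_*=s^T\xi/\mu\le\tau\|x\|_*\psi .
\]
Since $a\le\big|\|x\|_*-\psi\big|+2\psi$, we have $(\|x\|_*-\psi)^2\ge a^2/2-4\psi^2$. With $\Psi=\sqrt{10}\,\psi$, identity \eqref{eq:identity} now yields
\[
\|e-s\|_*^2\le a^2+\tau\big(\psi^2-(\|x\|_*-\psi)^2\big)\le a^2-\frac\tau2(a^2-\Psi^2).
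\]
If $a\le\Psi$, then $\|e-s\|_*\le\Psi$. If $a>\Psi$, then $\tau\ge1/K$ gives $\|e-s\|_*\le a-(a-\Psi)/(4K)$. By convexity, for every $\Lambda\ge0$,
\[
(\|e^+\|_*-\Lambda)_+\le\Big(1-\frac\alpha{4K}\Big)(a-\Lambda)_++\alpha(\Psi-\Lambda)_+ .
\]
Take $\Lambda=2\sqrt{10}\,\mathcal M/\mu$. Taking expectations, using \eqref{eq:tail}, and iterating gives
\[
\E\|e_k\|_*\le\exp\Big(-\frac1{4K}\sum_{i<k}\alpha_i\Big)\|e_0\|_*
+\frac{\sqrt{10}}\mu\Big(2\mathcal M+4K\,\E(Z-2\mathcal M)_+\Big).
\]

By Markov's inequality, all of $Z_1,\dots,Z_{\lceil K\rceil}$ are at most $2\mathcal M$ with probability at least $1/2$. Restricting to the disjoint events on which exactly one exceeds $2\mathcal M$ shows that
\[
\mathcal M\ge\frac K2\,\E(Z-2\mathcal M)_+ .
\]
The claim follows because $10\sqrt{10}<32$.

(b) Use $H$ and $\hat\xi$ from Lemma~\ref{lem:kick} with $\alpha=1$. Let $Q$ be the quantile function of $Z$, and let the $U_k$ be independent and uniform on $(0,1)$. With independent uniform signs, put
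\[
\xi_k=\pm Q(U_k)\,\mathbf 1\{U_k>1-1/n\}\,\hat\xi .
\]
These errors satisfy \eqref{eq:tail}. Summing over the events on which exactly one of $U_0,\dots,U_{n-1}$ exceeds $1-1/n$, we get
\[
\E\|e_n\|\ge\frac{(1-1/n)^{n-1}}{6\mu}\;n\int_{1-1/n}^1Q(t)\,dt .
\]
The function $Q$ is nondecreasing, and the probability density $nt^{n-1}$ is at most $n$ on $(0,1)$. Hence
\[
n\int_{1-1/n}^1Q(t)\,dt\ge\int_0^1Q(t)\,nt^{n-1}\,dt=\E\max_{i\le n}Z_i\ge\frac{\mathcal M}{49},
\]
where the last step uses $\lceil K\rceil\le49n$. Since $(1-1/n)^{n-1}\ge1/3$, we conclude that $\E\|e_n\|\ge\mathcal M/(882\mu)$. \qed

\end{document}
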